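# THE SAMPLE SIZE OF POLYNOMIAL-TIME ORACLES FOR BLACK-BOX CONVEX PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic constraint of level $p$ in $n$ variables can be replaced by about $(1-p)\varepsilon^{-2}(n+\log\frac1\delta)$ scenarios, at the price of a margin $\varepsilon$ in the level and a risk $\delta$ of failure. The sampled problem is nonconvex even when the original one is convex. We ask how large the sample must be if it has to serve all linear costs, with each answer computed in polynomial time from black-box evaluations. Up to logarithmic factors, the worst-case answer is $n$ times as large. The upper bound assumes only that the feasible sets for levels in $[p,p+\varepsilon]$ are convex, bounded, and contain a known ball. The work is polynomial in $n$, $1/\varepsilon$, $\log\frac1\delta$ and a condition number that includes the cost tolerance. The lower bound holds for $p\ge1/2$, $\varepsilon\le(1-p)/2000$ and large $n$, without any complexity assumption. It uses separable constraints with exponentially many concave rows. For a single cost fixed in advance, the bounds match when $\delta\le e^{-n}$, and then $n$ rows suffice.

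**Key words.** Probabilistic constraints, Stochastic programming, Inexact oracles, Sample complexity, Oracle complexity

**AMS subject classifications.** 90C15, 90C25, 90C60, 68Q17

## 1. Introduction

Reliability requirements in optimization under uncertainty are commonly written as

$$
\min_{x\in X}\ c(x)\quad\text{s.t.}\quad \mathbb P[G(x,\xi)\le0]\ge p, \tag{1.1}
$$

where $X\subset\mathbb R^n$ and $\xi$ is random. The *separable* constraint $\mathbb P[g(x)\ge\xi]\ge p$ corresponds to $G(x,\xi)=\max_i(\xi_i-g_i(x))_+$. Its feasible set is convex when $g$ is concave and the law of $\xi$ has generalized concavity properties [14]. For other models, convexity holds once $p$ is large enough [1, 8].

Numerical methods often replace the law of $\xi$ by $N$ scenarios. Bounds such as those in [5, 13] and [2, Thm. 5.2] indicate that, up to logarithms,

$$
N\approx\frac{1-p}{\varepsilon^2}\Big(n+\log\frac1\delta\Big) \tag{1.2}
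$$

scenarios give an error $\varepsilon$ in the probability level with confidence $1-\delta$. However, sampling destroys convexity.

The work of van Ackooij, Berge, de Oliveira and Sagastizábal [2] shows the consequence clearly. Their bundle methods repeatedly minimize a linear function over the convex set $\mathcal Z=\{v:\mathbb P[\xi\le v]\ge p\}$. After sampling, each such call is a mixed-integer program. The linear functions depend on earlier answers, and hence on the sample, so it is natural to ask for an oracle that is accurate for all of them at once.

Does convexity of the true problem make it possible to build such an oracle, running in polynomial time, from a sample of size (1.2)? In the black-box model we show that it does not, and we determine the size that is needed. Up to logarithms, it is

$$
N\approx\frac{1-p}{\varepsilon^2}\,n\Big(n+\log\frac1\delta\Big). \tag{1.3}
$$

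Theorem 4.2 gives a method attaining (1.3). It requires convex feasible sets for the levels in $[p,p+\varepsilon]$, a bounded domain and a Slater ball. No density, continuity or concavity of the probability function is needed, and scenarios are used only through feasibility tests. The work depends polynomially on a condition number.

Theorem 5.3 gives the converse for $p\ge1/2$ and $\varepsilon\le(1-p)/2000$. A method making $Q\le e^{c_0n}$ evaluations per cost needs, up to a constant, (1.3) divided by $\log Q$. This holds for separable constraints with concave $g$, even if subgradients are available and all other computation is free.

Random walks were applied to log-concave probabilistic constraints in [10]. A convex *function* known to accuracy $\varepsilon/n$ can be minimized in polynomial time [4, 6]. Together with uniform convergence, this gives about $n^2(n+\log\frac1\delta)/\varepsilon^2$ scenarios for a convex expected value, a factor $n$ more than our bound. Methods that evaluate each sampled function once have a dimension factor $n^3$ [7, 11], whose exponent was recently lowered [19]. They cannot go below $n^2$ even for one objective at fixed confidence [17]. These results require a convex or log-concave function, rather than convex level sets alone.

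Our iteration belongs to the family of Gaussian ellipsoid and online Newton methods [3, 7, 11, 12]. It uses gauges as in [15] and a restoration step as in [2, Sec. 5.2]. We add a merit function with an almost unbiased estimator of small relative error, and a dilation along the observed noise that reduces the failure probability to $e^{-n}$. The lower bound hides a descent direction in a small cap, an idea from the analysis of adversarial errors [16, 18]. Here the errors are ordinary sampling errors and every scenario constraint is convex.

Section 2 describes the setting. Section 3 builds the merit function and its oracle, and Section 4 analyzes the method. Section 5 proves the lower bound.

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $B(x,r)$ is a closed ball. For a vector $s$ and a matrix $H$ we set $\|(s,H)\|^2=|s|^2+\|H\|_F^2$. The vector $Z$ is standard Gaussian in $\mathbb R^n$. The letter $C$ denotes absolute constants that may change from line to line.

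## 2. The problem and a baseline

### 2.1. Standing assumptions

Let $\alpha=1-p\in(0,1)$ and $0<\varepsilon\le\alpha$, and let $G$ and $X$ be Borel measurable. For $x\in X$ put $V(x)=\mathbb P[G(x,\xi)>0]$, and let $\hat V(x)$ be the corresponding frequency in an i.i.d. sample. Outside $X$ we set $V=\hat V=1$. Define

$$
X_a=\{x:V(x)\le a\},\qquad a_0=\alpha-\varepsilon,\qquad a_1=\alpha-\varepsilon/4 .
$$

After a translation and a change of scale, we suppose that

- **(A1)** $X_a$ is convex for every $a\in[a_0,\alpha]$;
- **(A2)** $B(0,1)\subset X_{a_0}$ and $X\subset B(0,R)$.

Costs are convex and 1-Lipschitz on $\mathbb R^n$. Given a tolerance $\tau\in(0,1]$, a point $x$ is *acceptable* for $c$ if

$$
x\in X_\alpha\quad\text{and}\quad c(x)\le c^*+\tau,\qquad\text{where } c^*=\inf_{X_{a_0}}c .
$$

Thus $x$ is feasible at level $p$ and competes with all points feasible at level $p+\varepsilon$.

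The condition number is $\kappa=R/\tau$, and we put $\sigma=1/(10\kappa)$. Choose $\bar x\in X_{a_0}$ with $c(\bar x)\le c^*+\tau/10$ and let $x^*=(1-\sigma)\bar x$. By convexity,

$$
B(x^*,\sigma)\subset X_{a_0}\quad\text{and}\quad c\le c^*+0.3\tau\ \text{ on }B(x^*,\sigma). \tag{2.1}
$$

Our method evaluates $c$, tests whether $x\in X$, and tests whether $G(x,\xi^i)\le0$. These actions, elementary operations on reals, and Gaussian or uniform draws each count as one operation.

### 2.2. Selecting from a list

For a sample of size $b$, a fixed $x$ and $0<\Delta\le\alpha$,

$$
\mathbb P\big[\,|\min\{\hat V(x),\alpha\}-\min\{V(x),\alpha\}|>\Delta\,\big]\le2\exp\big(-b\Delta^2/(3\alpha)\big). \tag{2.2}
$$

For $V(x)\le\alpha$ this follows from Bernstein's inequality. The other case reduces to $V(x)=\alpha$ by stochastic monotonicity of the binomial law.

**Lemma 2.1 (Selection).** *Let $\mathcal L$ be a finite list of points. Draw an independent sample of size at least $243\,\alpha\varepsilon^{-2}\log(2|\mathcal L|/\delta)$, and keep the points with $\hat V\le\alpha-\varepsilon/8$. With probability at least $1-\delta$, every kept point lies in $X_\alpha$ and every point of $\mathcal L\cap X_{a_1}$ is kept.*

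*Proof.* Apply (2.2) with $\Delta=\varepsilon/9$ and take a union bound. □

Take for $\mathcal L$ a $\sigma$-net of $B(0,R)$ with at most $(3R/\sigma)^n$ points. By (2.1), the cheapest kept point is acceptable, simultaneously for all costs. Hence (1.2), up to a factor $C\log(2\kappa)$, suffices when exponentially many tests are allowed.

## 3. A convex merit function and its inexact oracle

We use the parameters

$$
\Lambda=C_0\log(2n\kappa),\quad \zeta=e^{-\Lambda},\quad b=\Big\lceil\frac{2400\,\alpha\Lambda^3}{\varepsilon^2}\Big\rceil,\quad \rho=n\Lambda^3,\quad \lambda=\frac1{\Lambda\rho},\quad \eta=\frac1{500\Lambda}.
$$

Here $C_0$ is a large absolute constant, on which the constants $C$ of this section do not depend. Any fixed polynomial in $n,\kappa,\Lambda$, multiplied by $\zeta^{1/2}$, can be made as small as we please by increasing $C_0$.

Until Theorem 4.2 we suppose that a target

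$$
\bar c\in[c^*+0.3\tau,\ c^*+0.7\tau] \tag{3.1}
$$

is known.

### 3.1. Averaging the restoration step

The gauge $\gamma_a(x)=\inf\{u>0:x/u\in X_a\}$ measures how far $x$ must be pulled towards the Slater point to reach $X_a$. For $a\in[a_0,\alpha]$ it is convex and 1-Lipschitz, and $|x|/R\le\gamma_a(x)\le|x|$. We average these gauges with weights chosen so that the average is easy to estimate.

Let

$$
\omega(v)=\min\big\{1,\ e^{2\Lambda(v-\alpha+\varepsilon/2)/\varepsilon}\big\},\qquad W(v)=\mathbb E\,\omega\big(\mathrm{Bin}(b,v)/b\big).
$$

The function $W$ is continuous and nondecreasing. Apply (2.2) with $\Delta=\varepsilon/(20\Lambda)$. For a batch of $b$ scenarios and any fixed $x$, it gives

$$
e^{-0.1}\le\omega(\hat V(x))/\omega(V(x))\le e^{0.1}\quad\text{with probability at least }1-\zeta . \tag{3.2}
$$

The same binomial estimate gives $W(a_0)\le3\zeta$ and $W(a_1)\ge1-\zeta$.

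Let $\nu$ be the probability measure on $[a_0,a_1]$ proportional to $dW$, and let $\bar W$ be its distribution function. Then $|\bar W-W|\le3\zeta$. The merit function is

$$
f(x)=(c(x)-\bar c)_++\int(\gamma_a(x)-1)_+\,\nu(da),
$$

and its estimate from one batch is

$$
\hat f(x)=(c(x)-\bar c)_++\int_1^{\max\{1,|x|\}}\omega\big(\hat V(x/u)\big)\,du .
$$

**Lemma 3.1 (Merit function).** *Under* (A1), (A2) *and* (3.1), *the following holds.*

*(i) The function $f$ is convex, nonnegative and 2-Lipschitz. It vanishes on $B(x^*,\sigma)$, and $f(x)\ge|x|/R-1$.*

*(ii) If $f(x)\le\sigma$, then $x/(1+2\sigma)$ lies in $X_{a_1}$ and costs at most $c^*+\tau$.*

*(iii) For every $x$,*

$$
|\mathbb E\hat f(x)-f(x)|\le3\zeta|x|,\qquad \mathbb E\big(|\hat f(x)-f(x)|-\tfrac14f(x)\big)_+\le C\zeta|x| .
$$

*Proof.* Item (i) follows from (2.1) and the properties of the gauges.

For (ii), note that $\gamma_a\ge\gamma_{a_1}$ on the support of $\nu$, so $\gamma_{a_1}(x)\le1+\sigma$. The restored point therefore lies in $X_{a_1}$ and is within $2\sigma R$ of $x$. Its cost is at most $\bar c+\sigma+2\sigma R\le c^*+\tau$.

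For (iii), the quantity $(\gamma_a(x)-1)_+$ is the measure of the set of $u\in[1,\max\{1,|x|\}]$ with $V(x/u)>a$. By Fubini's theorem,

$$
f(x)=(c(x)-\bar c)_++\int_1^{\max\{1,|x|\}}\bar W\big(V(x/u)\big)\,du .
$$

The first estimate follows from $|\bar W-W|\le3\zeta$. Next, (3.2) gives $e^{-0.1}\omega(V)-\zeta\le W(V)\le e^{0.1}\omega(V)+\zeta$. Since $e^{0.2}<5/4$, at each point we have

$$
|\omega(\hat V)-\bar W(V)|\le\tfrac14\bar W(V)+C\zeta
$$

with probability at least $1-\zeta$. The left side never exceeds one, so integration in $u$ gives the second estimate. □

### 3.2. An inequality for Gaussian moments

For a function $h$ on $\mathbb R^n$ and a point $z$, define

$$
\mathcal M(h)=\mathbb E\big[h(Z)\,(Z,\ ZZ^\top-I)\big],\qquad S_z(s,H)=\langle s,z\rangle+\lambda\langle Hz,z\rangle-2\operatorname{tr}H .
$$

If $|z|\le\rho$, the linear form $S_z$ has norm at most $4\rho$. The next lemma plays the role of a cutting plane.

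**Lemma 3.2 (Gaussian cut).** *Let $h$ be convex and $L$-Lipschitz with $\mathbb Eh(Z)=1$. If $h(z)=0$ and $|z|\le\rho$, then*

$$
S_z(\mathcal M(h))\le-1+CL\rho\zeta .
$$

*Proof.* Write $(s,H)=\mathcal M(h)$. Gaussian integration by parts gives $s=\mathbb E\nabla h(Z)$ and $H=\mathbb E[\nabla h(Z)Z^\top]$. Consider the nonnegative linearization errors

$$
e_0=h(0)-h(Z)+\langle\nabla h(Z),Z\rangle,\qquad e_z=-h(Z)+\langle\nabla h(Z),Z-z\rangle .
$$

They satisfy $\langle\nabla h(Z),z\rangle=e_0-e_z-h(0)$ and $\mathbb Ee_0=h(0)-1+\operatorname{tr}H$. With $\chi=\lambda\langle z,Z\rangle$, we obtain

$$
\begin{aligned}
\langle s,z\rangle+\lambda\langle Hz,z\rangle
&=\mathbb E\big[(1+\chi)\langle\nabla h(Z),z\rangle\big]\\
&=2\,\mathbb Ee_0-h(0)-\mathbb E\big[(1-\chi)e_0+(1+\chi)e_z\big]\\
&\le2\operatorname{tr}H-2+h(0)+\mathbb E\big[(|\chi|-1)_+(e_0+e_z)\big].
\end{aligned}
$$

Jensen's inequality gives $h(0)\le1$. The standard deviation of $\chi$ is at most $1/\Lambda$, so the $L^2$ norm of $(|\chi|-1)_+$ is at most $Ce^{-\Lambda^2/4}\le C\zeta$. Finally, $e_0+e_z\le L(4|Z|+2\rho)$, and the Cauchy–Schwarz inequality concludes the proof. □

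### 3.3. The oracle

Given a center $\mu$ and an invertible matrix $A$, the oracle uses two fresh batches of $b$ scenarios.

For each batch it makes $\lceil\zeta^{-2}\rceil$ independent draws. A draw consists of $Z$, the point $Y=\mu+AZ$, and a number $u$ uniform on $[1,\max\{1,|Y|\}]$. It yields the value

$$
\tilde f=(c(Y)-\bar c)_++(|Y|-1)_+\,\omega\big(\hat V(Y/u)\big),
$$

whose mean over $u$ is $\hat f(Y)$.

Let $\hat F$ be the average of $\tilde f$ for the first batch. Let $\hat{\mathcal M}$ be the average of $\tilde f\cdot(Z,ZZ^\top-I)$ for the second. The oracle returns

$$
(\hat s,\hat H)=\hat{\mathcal M}/(10\Lambda\hat F)
$$

if this pair is defined and has norm at most one, and returns zero otherwise.

**Lemma 3.3 (Expected cut).** *Suppose $F:=\mathbb Ef(\mu+AZ)\ge\sigma$. If $|z|\le\rho$ and $f(\mu+Az)=0$, then*

$$
\mathbb E\,S_z(\hat s,\hat H)\le-7\eta .
$$

*Proof.* Lemma 3.1(i) gives $\mathbb E|Y|\le R(F+1)\le C\kappa^2F$. Both $\|A\|$ and the $L^4$ norm of $|Y|$ are at most $C\,\mathbb E|Y|$. Thus $h=f(\mu+A\,\cdot)/F$ is $C\kappa^2$-Lipschitz, and Lemma 3.2 yields

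$$
S_z(\mathcal M(h))\le-\tfrac12 . \tag{3.3}
$$

Since $c(x^*)\le\bar c$, we have $0\le\tilde f\le2(|Y|+R)$. For every batch, the terms averaged in $\hat F$ and $\hat{\mathcal M}$ therefore have $L^2$ norm at most $Cn\kappa^2F$. Their averages differ from their conditional means by at most $Cn\kappa^2F\zeta$ in $L^2$. By Lemma 3.1(iii) and Markov's inequality, the event

$$
\mathcal E_1=\{|\hat F-F|\le F/2\}
$$

fails with probability at most $Cn\kappa^2\zeta$.

For the second batch put $\varphi=\hat f(\mu+A\,\cdot)$, and take norms with respect to the Gaussian measure. Always $\|\varphi\|_2\le C\kappa^2F$. By Lemma 3.1(iii), $\|\varphi\|_1\le2F$ except with probability $C\kappa^2\zeta$.

If $\|(s,H)\|=1$, the quadratic polynomial $\langle s,Z\rangle+\langle H,ZZ^\top-I\rangle$ has $L^2$ norm at most $\sqrt2$. By hypercontractivity [9, Thm. 5.10], its $L^\Lambda$ norm is at most $\sqrt2\Lambda$. When $\|\varphi\|_1\le2F$, Hölder's inequality then gives

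$$
\|\mathcal M(\varphi)\|\le\sqrt2\,\Lambda\,\|\varphi\|_1^{1-2/\Lambda}\|\varphi\|_2^{2/\Lambda}\le4\Lambda F .
$$

Hence $\mathcal E_2=\{\|\hat{\mathcal M}\|\le5\Lambda F\}$ also fails with probability at most $Cn\kappa^2\zeta$.

On $\mathcal E_1\cap\mathcal E_2$ the oracle returns $\hat{\mathcal M}/(10\Lambda\hat F)$. Set

$$
\varrho=\mathbb E\big[\mathbf 1_{\mathcal E_1}F/(10\Lambda\hat F)\big]\in[1/(20\Lambda),\,1].
$$

By independence, the contribution of $\mathcal E_1\cap\mathcal E_2$ to the mean output is $\varrho\,\mathbb E[\hat{\mathcal M}\mathbf 1_{\mathcal E_2}]/F$. The complement contributes at most its probability. Moreover,

$$
\|\mathbb E\hat{\mathcal M}-F\mathcal M(h)\|\le Cn\kappa^2F\zeta,\qquad \|\mathbb E[\hat{\mathcal M}\mathbf 1_{\mathcal E_2^c}]\|\le Cn\kappa^2F\,\mathbb P[\mathcal E_2^c]^{1/2},
$$

by Lemma 3.1(iii) and the Cauchy–Schwarz inequality. Altogether,

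$$
\|\mathbb E(\hat s,\hat H)-\varrho\mathcal M(h)\|\le Cn^2\kappa^3\zeta^{1/2}.
$$

With (3.3), this gives $\mathbb ES_z(\hat s,\hat H)\le-1/(40\Lambda)+C\rho n^2\kappa^3\zeta^{1/2}\le-7\eta$. □

## 4. A polynomial method

The method updates a Gaussian distribution. The last term in Step 2 enlarges the distribution in directions where the oracle output is large, which pays for the variance in those directions.

---

**Algorithm 1** Gaussian cuts with dilation and restoration

**Step 0: Initialization.** Set $\mu_0=0$, $A_0=RI$, $k=0$ and $T=\lceil\rho^2/\eta^2\rceil$.

**Step 1: Oracle call.** Obtain $(\hat s,\hat H)$ at $(\mu_k,A_k)$.

**Step 2: Update.** Put

$$
M=I+\eta\lambda\hat H-\eta^2\lambda(\hat s\hat s^\top+\hat H^2),\qquad A_{k+1}=A_kM^{-1},\qquad \mu_{k+1}=\mu_k-\eta A_{k+1}\hat s .
$$

**Step 3: Loop.** Increase $k$ by one. If $k<T$, go to Step 1.

**Step 4: Restoration.** Return the points $\mu_k/(1+2\sigma)$ for $0\le k\le T$.

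---

The matrix $M$ is symmetric and $\|M-I\|_F\le2\eta\lambda\le1/2$, so the update is always defined.

**Lemma 4.1 (One run).** *Under* (A1), (A2) *and* (3.1), *with probability at least $1-e^{-n}$, Algorithm 1 returns a list containing a point of $X_{a_1}$ of cost at most $c^*+\tau$.*

*Proof.* Follow the $n+1$ points consisting of $x^*$ and its translates by $\sigma$ along the coordinate axes. They are all zeros of $f$. For each such point $x$, put

$$
z_k=A_k^{-1}(x-\mu_k),\qquad \Phi_k=\tfrac12|z_k|^2+\tfrac2\lambda\log|\det A_k| .
$$

Let $k^*$ be the first index at which $\mathbb Ef(\mu_k+A_kZ)<\sigma$, or some $|z_k|>\rho$, or $k=T$.

*One iteration.* Let $k<k^*$. Then $z_{k+1}=Mz_k+\eta\hat s$ and $|z_{k+1}-z_k|\le2\eta$. Also,

$$
\log\det M\ge\operatorname{tr}(M-I)-\|M-I\|_F^2\ge\eta\lambda\operatorname{tr}\hat H-\eta^2\lambda-4\eta^2\lambda^2 .
$$

Write $S=S_{z_k}(\hat s,\hat H)$ and $q=\langle\hat s,z_k\rangle^2+|\hat Hz_k|^2$. Expanding $|z_{k+1}|^2$ gives

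$$
\Phi_{k+1}-\Phi_k\le\eta S-\eta^2\lambda q+5\eta^2 . \tag{4.1}
$$

Since $\lambda|z_k|\le1$ and $|\operatorname{tr}\hat H|\le\sqrt n$, we have $S^2\le3q+12n$. Put $\theta=\lambda/3$ and $u=\theta\eta S$. Then $|u|\le1/2$ and, because $4\lambda n\le1$,

$$
u^2\le\theta\eta^2\lambda q+\theta\eta^2 .
$$

Thus (4.1) implies $\theta(\Phi_{k+1}-\Phi_k)\le u-u^2+6\theta\eta^2$. Using $e^{u-u^2}\le1+u$ and Lemma 3.3, we obtain, conditionally on the past,

$$
\mathbb E\,e^{\theta(\Phi_{k+1}-\Phi_k)}\le(1-7\theta\eta^2)\,e^{6\theta\eta^2}\le e^{-\theta\eta^2}.
$$

*The whole run.* The process $\exp(\theta(\Phi_k+\eta^2k))$, stopped at $k^*$, is therefore a nonnegative supermartingale. Apply the maximal inequality to each of the $n+1$ points. With probability at least $1-(n+1)e^{-2n}\ge1-e^{-n}$, all of them satisfy

$$
\Phi_{k^*}+\eta^2k^*\le\Phi_0+2n/\theta\le4\rho^2/\Lambda . \tag{4.2}
$$

Here we used $|z_0|\le1$, $\log R\le\Lambda$ and $2n\Lambda/\lambda=2\rho^2/\Lambda$.

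All vectors $z_{k^*}$ have norm at most $2\rho$. Taking differences shows that each column of $A_{k^*}^{-1}$ has norm at most $4\rho/\sigma\le e^\Lambda$. Hadamard's inequality gives $\log|\det A_{k^*}|\ge-n\Lambda$, and (4.2) becomes

$$
\tfrac12|z_{k^*}|^2+\eta^2k^*\le6\rho^2/\Lambda<\rho^2/2 .
$$

This excludes the last two reasons for stopping. By Jensen's inequality $f(\mu_{k^*})<\sigma$, and Lemma 3.1(ii) applies. □

**Theorem 4.2 (Sufficient sample size).** *Assume* (A1) *and* (A2), *and let $0<\delta\le1/2$. There are randomized methods using*

$$
N\le C\,\frac{1-p}{\varepsilon^2}\,n\Big(n+\log\frac1\delta\Big)\log^{12}(2n\kappa)
$$

*scenarios, and a number of operations per cost polynomial in $n$, $\kappa$, $1/\varepsilon$ and $\log\frac1\delta$, with the following guarantees.*

*(i) For any fixed convex 1-Lipschitz cost, the output is acceptable with probability at least $1-\delta$.*

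*(ii) With one sample and one draw of the internal random variables, with probability at least $1-\delta$, the outputs are acceptable simultaneously for all costs $\langle u,\cdot\rangle$ with $|u|\le1$.*

*Proof.* (i) Since $c^*\in[c(0)-R,c(0)]$, a grid of $O(\kappa)$ targets with spacing $\tau/4$ contains one satisfying (3.1). For each target make $J=\lceil n^{-1}\log(2/\delta)\rceil$ independent runs of Algorithm 1. Different targets share their scenarios, since only the correct target has to succeed.

By Lemma 4.1, the union of the lists contains a point of $X_{a_1}$ of cost at most $c^*+\tau$, except with probability $\delta/2$. Apply Lemma 2.1 with $\delta/2$. Return the cheapest kept point, or the origin if none is kept.

The runs use

$$
2bTJ\le C\alpha\varepsilon^{-2}\Lambda^{11}\,n\big(n+\log\tfrac1\delta\big)
$$

scenarios, and the selection sample obeys the same bound. Each oracle call makes $O(b\zeta^{-2})$ tests, where $\zeta^{-1}=(2n\kappa)^{C_0}$. The work is therefore polynomial.

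(ii) Round the coordinates of $u$ towards zero, to multiples of $1/(4\kappa\sqrt n)$. This changes the cost by at most $\tau/4$ on $X$ and leaves at most $(9\kappa\sqrt n)^n$ possible costs. Apply (i) to the rounded cost with tolerance $\tau/2$ and failure probability $\delta(9\kappa\sqrt n)^{-n}$. A union bound concludes the proof. □

*Remark 4.1 (Approximate $p$-efficient points).* Take $G(v,\xi)=\max_i(\xi_i-v_i)_+$ and let $X$ be a box for which (A1) and (A2) hold. On its success event, the oracle in (ii) returns points of the true set $\mathcal Z$, however the prices are chosen. It thus provides upper linearizations of the kind required in [2], without mixed-integer programming.

*Remark 4.2 (Convex expected values).* Suppose $\ell(y,\xi)\in[0,1]$ has a convex mean on a bounded convex set containing the unit ball. Introduce $t\in[-1,4]$ and an independent variable $U$ uniform on $[-4,4]$. Then

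$$
\mathbb P[\ell(y,\xi)-t>U]=\tfrac12+\tfrac18\big(\mathbb E\ell(y,\xi)-t\big).
$$

Minimizing $t$ with $p=1/2$ therefore minimizes the mean to accuracy $8\varepsilon+\tau$. The sampled functions may be nonconvex and discontinuous.

## 5. The additional factor $n$ is necessary

We now allow much stronger methods. All instances in this section are separable, with $g$ concave on $X$, so $G(\cdot,\xi)$ is convex. One *evaluation* at $x\in X$ returns the values and subdifferentials at $x$ of all $N$ functions $G(\cdot,\xi^i)$. The set $X$ is known, and all other computation is free.

Consider a method that makes at most $Q$ evaluations per cost, where $2\le Q\le e^{c_0n}$ and $c_0>0$ is a small absolute constant. In particular, $n$ is large. Suppose $\alpha\le1/2$ and $\varepsilon\le\alpha/2000$. Put

$$
d=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad D=\sqrt{\frac{d}{128\log(2Q+2)}}\ \ge16,\qquad \varepsilon'=32\varepsilon,\qquad \beta=\arctan .
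$$

Each instance has a long, thin valley that evaluations are unlikely to meet. Its direction can otherwise be inferred only from a weak bias in the scenarios. An atypical sample erases that bias. Among exponentially many independent copies, some copy has an atypical sample, and a linear cost can select that copy.

### 5.1. Hiding a direction

For $w\in\{-1,1\}^d\cup\{0\}$ and $y\in\mathbb R^d$, define

$$
q_w(y)=\frac1d\sum_j\Big(y_j^2-\frac{w_j\beta(y_j)}D\Big),\qquad
\Psi_w(y)=\frac1{Dd}\sum_j\Big(w_j\beta(y_j)+\int_0^{y_j}\beta\Big).
$$

Both functions are convex because $|\beta''|\le\beta'\le1$. Their sum does not depend on $w$, and $|\Psi_w|\le2$ on $[-D,D]^d$.

For $w\ne0$, let $\bar q_w$ be the supremum of the affine minorants of $q_w$ whose value at $Dw$ is at most $-1/4$. Set $\bar q_0=q_0$. Define the open set

$$
\mathcal O_w=\{y:\ 16D\langle w,y\rangle<d+|y|^2\}.
$$

**Lemma 5.1 (Hidden valley).** *For $w\in\{-1,1\}^d$, the function $\bar q_w$ is finite and convex, with $\bar q_w\le q_w$ and $\bar q_w(Dw)\le-1/4$. On $\mathcal O_w$,*

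$$
\bar q_w>-1/8\qquad\text{and}\qquad \bar q_w+\Psi_w=q_0+\Psi_0 .
$$

*For fixed $y$ and uniform $w$, $\mathbb P[y\notin\mathcal O_w]\le1/(2Q+2)$.*

*Proof.* The linearization of $q_w$ at $y$, evaluated at $Dw$, equals

$$
\frac{2D}d\langle w,y\rangle-\frac1d\sum_j\big(y_j^2+\beta'(y_j)\big)-\frac1{Dd}\sum_jw_j\big(\beta(y_j)-y_j\beta'(y_j)\big).
$$

We have $u^2+\beta'(u)\ge(1+u^2)/2$ and $|\beta(u)-u\beta'(u)|\le2$. For $y\in\mathcal O_w$, the displayed value is thus at most $-3/8+2/D\le-1/4$. Hence $\bar q_w=q_w\ge-\pi/(2D)>-1/8$ on $\mathcal O_w$. Since $0\in\mathcal O_w$, the other deterministic assertions follow from the definitions.

The origin always belongs to $\mathcal O_w$, and $y\notin\mathcal O_w$ implies $\langle w,y\rangle\ge\sqrt d\,|y|/(8D)$. For $y\neq0$, Hoeffding's inequality bounds the probability of this event by $\exp(-d/(128D^2))$. □

### 5.2. One block of constraints

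The block variables are $(y,t,z)\in[-D,D]^d\times[-1,4]\times[0,60D]$. There are $2d+1$ concave rows:

$$
z+y_j,\qquad z-y_j\quad(j=1,\dots,d),\qquad t-\Theta_w(y,z),
$$

where the convex function $\Theta_w$ is specified below.

A scenario assigns a threshold to at most one row. All other rows receive the harmless threshold $-2D^2$. The last row receives a threshold $r\in[-3,3]$ with subprobability density $\varepsilon'$. The row $z\pm y_j$ receives $r\in[-D-1,D+1]$ with subprobability density $\pi_j^\pm(r)/d$, where

$$
\pi_j^\pm(r)=a\,\beta'(r)+\frac{\varepsilon'}{2D}\big(2+\beta(r)\pm w_j\beta'(r)\big).
$$

The constant $a$ is chosen so that $\int_0^{D+1}(\pi_j^++\pi_j^-)=\alpha-3\varepsilon'$. It does not depend on $w$, and

$$
\alpha/4\le(\alpha-7\varepsilon')/\pi\le a\le\alpha .
$$

Thus $\pi_j^\pm\ge\alpha\beta'/5$, and the total assigned mass is at most $2\alpha\le1$. With the remaining probability no row is selected.

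Call this law $P_w$. Bounding relative entropy by the $\chi^2$ divergence gives

$$
\mathrm{KL}(P_0\,\|\,P_w)\le2\int_{\mathbb R}\frac{(\varepsilon'\beta'/(2D))^2}{\alpha\beta'/5}\le\frac{8\varepsilon'^2}{\alpha D^2}=:\mathcal I . \tag{5.1}
$$

For $z\le1$, the rows $z\pm y_j$ together are violated with probability $V_j(y_j,z)/d$, where

$$
V_j(u,z)=\int_{z+u}^{D+1}\pi_j^++\int_{z-u}^{D+1}\pi_j^- .
$$

Since $\partial_uV_j(u,0)=-\varepsilon'(\beta(u)+w_j\beta'(u))/D$, we have

$$
\frac1d\sum_jV_j(y_j,0)=\alpha-3\varepsilon'-\varepsilon'\Psi_w(y). \tag{5.2}
$$

Let $B_1=C\alpha/\varepsilon\ge1$ bound all partial derivatives of $V_j/\varepsilon'$ of orders one to three, for $|u|\le D$ and $0\le z\le1$. Define

$$
\iota=\frac1{32D^2},\qquad z_0=\frac{\iota}{B_1},\qquad B_2=\frac{B_1^2}{\iota},\qquad L=60DB_2+\frac{4D^2}{z_0},
$$

and

$$
\Theta_w(y,z)=\bar q_w(y)+\Psi_w(y)+\iota|y|^2/d+B_2z^2-Lz .
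$$

We have $\Theta_w\le D^2+3$ throughout the block, and

$$
\Theta_w-t\le-10\qquad\text{when }z\ge z_0/2. \tag{5.3}
$$

In particular, every row is strictly satisfied in every scenario when $z>3D$.

For $z\le z_0$, put $e_j(u,z)=(V_j(u,z)-V_j(u,0))/\varepsilon'$ and

$$
F_w(y,t,z)=\bar q_w(y)-t-Lz+\frac1d\sum_j\big(\iota y_j^2+B_2z^2+e_j(y_j,z)\big).
$$

**Lemma 5.2 (Convex level sets).** *For $\ell\in[-1/32,0]$, the set where the block is violated with probability at most $\alpha+\varepsilon'\ell$ is convex. It contains all points with $z\ge z_0/2$, and for $z\le z_0$ it is given by $F_w\le\ell$.*

*Proof.* For $z\le z_0$,

$$
|e_j|,\ |\partial_{uu}e_j|\le B_1z\le\iota,\qquad |\partial_{uz}e_j|,\ |\partial_{zz}e_j|\le B_1 .
$$

The Hessian of $\iota u^2+B_2z^2+e_j$ therefore has diagonal entries at least $\iota$ and $B_2$, and off-diagonal entries of size at most $B_1=\sqrt{\iota B_2}$. Hence $F_w$ is convex.

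By (5.2), the violation probability for $z\le z_0$ is

$$
\alpha+\varepsilon'\Big([\Theta_w-t]_{-3}^{3}-\Psi_w+\frac1d\sum_je_j\Big),
$$

where the square brackets denote truncation to $[-3,3]$. Without truncation, the expression in parentheses is $F_w$. If truncation occurs at $3$, both expressions are positive. If it occurs at $-3$, both are below $-1/32$. This proves the description for $z\le z_0$.

The violation probability of the first $2d$ rows is nonincreasing in $z$. By (5.2) and (5.3), the total is at most $\alpha-\varepsilon'$ when $z\ge z_0/2$.

Finally, $\max\{F_w,-1\}$ equals $-1$ for $z_0/2\le z\le z_0$. Its extension by $-1$ to larger $z$ is locally convex, hence convex. The set in question is a level set of this extension. □

### 5.3. Many blocks

By the standard packing bound, there are $K=\lceil e^{c_1n}\rceil$ unit vectors $v^k\in\mathbb R^{n-1-d}$ at mutual distance at least one, where $c_1>0$ is absolute. Let

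$$
x=(y,t,v)\in X=[-D,D]^d\times[-1,4]\times B(0,1),\qquad z_k=30D\big(1-\langle v^k,v\rangle\big).
$$

An instance is specified by $w^1,\dots,w^K\in\{-1,1\}^d$. Its mapping $g$ lists the rows of all blocks, with block $k$ evaluated at $(y,t,z_k)$. The blocks of $\xi$ are independent, with laws $P_{w^k}$.

The caps $\{z_k\le3D\}$ are disjoint, because $|v-v^k|^2\le1/5$ on the $k$th cap. At any point, at most one block can be violated, and an evaluation depends only on that block. Each set $X_a$ with $a\in[a_0,\alpha]$ is therefore an intersection of affine preimages of the sets in Lemma 5.2. Thus (A1) holds.

On the unit ball around $(0,3,0)$ we have $t\ge2$ and $|y|\le1$. There $F_w\le1/d+2/D+\iota-2<-1/32$ whenever $z\le z_0$. So (A2) holds after translation, with $R\le n$.

Let $c_k$ be the cost $t+2Lz_k$, with its constant term removed and divided by the norm $\Gamma$ of its gradient. Set $\tau=1/(16\Gamma)$. Then $\kappa\le(n\alpha/\varepsilon)^C$. We claim that

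$$
(y,t,v)\text{ acceptable for }c_k\quad\Longrightarrow\quad y\notin\mathcal O_{w^k}. \tag{5.4}
$$

Indeed, $F_{w^k}(Dw^k,-3/16,0)\le-1/32$, so $(Dw^k,-3/16,v^k)\in X_{a_0}$. An acceptable point thus has $t+2Lz_k\le-1/8$. Since $t\ge-1$, this forces $z_k\le z_0$. Feasibility and $|e_j|\le Lz_k$ now give

$$
\bar q_{w^k}(y)\le t+2Lz_k\le-1/8,
$$

and (5.4) follows from Lemma 5.1. The same construction is valid with a single block.

**Theorem 5.3 (Necessary sample size).** *There are absolute constants $c_0,c_2,C>0$ with the following property. Let $1/2\le p<1$, $\varepsilon\le(1-p)/2000$, $2\le Q\le e^{c_0n}$ and $\delta\le1/8$. Consider a randomized method using $N$ scenarios and at most $Q$ evaluations per cost, on separable instances with concave $g$ that satisfy* (A1), (A2) *and $\kappa\le(n(1-p)/\varepsilon)^C$.*

*(i) Suppose that, for each such instance with at most $n$ rows and each fixed unit linear cost, the output is acceptable with probability at least $1-\delta$. Then*

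$$
N\ge c_2\,\frac{1-p}{\varepsilon^2}\,\frac{n\log(1/\delta)}{\log Q}.
$$

*This remains true if the scenarios are disclosed in full.*

*(ii) Suppose that, for each such instance with any finite number of rows, with probability at least $1-\delta$ the outputs are acceptable for all unit linear costs simultaneously. Then*

$$
N\ge c_2\,\frac{1-p}{\varepsilon^2}\,\frac{n\,(n+\log(1/\delta))}{\log Q}.
$$

*Proof.* Draw the vectors $w^k$ independently and uniformly. Let $\Xi^k$ be the $k$th block of the whole sample. We call $(w^k,\Xi^k)$ the *data* of block $k$; the data of different blocks are independent. By *call $k$* we mean the run of the method for the cost $c_k$.

*One call.* Fix the internal randomness and the data of all blocks other than $k$. Simulate call $k$ with $\Theta_0$ in place of $\Theta_{w^k}$, for at most $Q$ evaluations. The evaluation points and the output form a list of at most $Q+1$ points that depends only on $\Xi^k$.

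Let $\mathcal E$ be the event that all their $y$-components lie in $\mathcal O_{w^k}$. This set is open, and $\Theta_{w^k}=\Theta_0$ on it. On $\mathcal E$ the real call therefore coincides with the simulation, and it fails by (5.4).

If $\Xi^k$ were drawn from $P_0^N$ independently of $w^k$, Lemma 5.1 would give $\mathcal E$ probability at least $1/2$. By (5.1), the relative entropy of that joint law with respect to the true one is at most $N\mathcal I$. Data processing gives $N\mathcal I\ge\frac12\log(1/\mathbb P[\mathcal E])-\log2$. Hence

$$
\mathbb P[\text{call }k\text{ fails}\mid\text{other blocks, internal randomness}]\ \ge\ \phi:=\tfrac14e^{-2N\mathcal I}. \tag{5.5}
$$

This argument allows the method to know $\Xi^k$ entirely.

With a single block there are $2d+1\le n$ rows, and $\delta\ge\phi$. Since

$$
\mathcal I\le C\,\frac{\varepsilon^2\log Q}{\alpha n}, \tag{5.6}
$$

item (i) follows.

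*All calls.* Now use $K$ blocks, and suppose that $\phi\ge K^{-1/4}$. Different calls may inspect each other's blocks, so their failures need not be independent. To handle this, choose a uniformly random set $\mathcal J$ of

$$
r=\lceil2/\phi\rceil\le3K^{1/4}
$$

indices, independently of everything else. Interrupt call $k\in\mathcal J$ just before it evaluates in the cap of another member of $\mathcal J$.

Condition on $\mathcal J$, the internal randomness, and the data outside $\mathcal J$. The event that call $k$ is interrupted or returns a point with $y\in\mathcal O_{w^k}$ then depends only on the data of block $k$. These $r$ events are independent. The proof of (5.5) applies to the interrupted calls and gives each event probability at least $\phi$. At least one of them thus occurs with probability at least $1-e^{-2}$.

On the other hand, fix all data and the internal randomness. Each uninterrupted call visits at most $Q$ caps. Averaging over $\mathcal J$, the probability of any interruption is at most

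$$
KQ\,\frac{r(r-1)}{K(K-1)}\le\frac{9Q}{\sqrt K}\le\frac14,
$$

provided $c_0$ is small enough. By (5.4), some call fails with probability at least $1-e^{-2}-1/4>1/2$. This contradicts the hypothesis of (ii).

Therefore $\phi<K^{-1/4}$, and

$$
2N\mathcal I\ge\tfrac14\log K-\log4\ge c_1n/8 .
$$

Combining this with (5.6) and item (i), and decreasing $c_2$, proves (ii). □

For a method with polynomial work, $\log Q$ is logarithmic in $n$, $1/\varepsilon$ and $\log\frac1\delta$ on these instances. In the range of Theorem 5.3, its item (ii) therefore matches Theorem 4.2(ii) up to logarithmic factors. The two items (i) match in the same sense when $\delta\le e^{-n}$.

## Concluding Remarks

Convexity of the feasible sets over a small interval of levels, together with boundedness and a Slater ball, suffices to solve a black-box probabilistic constraint with work polynomial in the dimension, the inverse margin and the condition number. In the worst case, an oracle for all linear costs then needs $n$ times the sample that suffices for exhaustive search, up to logarithms.

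Three questions remain open:

- For one fixed cost and constant confidence, our bounds leave the dimension factor between $n$ and $n^2$.
- The hard instances have convex feasible sets in $x$, but their laws are not log-concave. Theorem 5.3 does not exclude smaller samples under log-concavity, or for explicitly given constraints with few rows.
- The work of our method is polynomial in $\kappa$, rather than in $\log\kappa$. Its constants are large, and we make no claim about numerical performance.
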